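# Testing Conditional Independence over Large Alphabets: The Cost of a Proxy Covariate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to test whether two discrete variables, with $\ell_1\ge\ell_2$ values, are independent given a covariate in $[0,1]^d$, when their conditional law is Lipschitz in total variation. For $d=1$, Neykov, Balakrishnan and Wasserman proved a lower bound and matched it only under restrictions on the alphabets and the null class. We settle this case. At separation $\varepsilon$ the sample complexity is of order
$$\sqrt{\ell_1\ell_2}\,\varepsilon^{-5/2}+\ell_1^{2/3}\ell_2^{1/3}\varepsilon^{-5/3}$$
for each of their three null classes, so their lower bound is not always tight. We then show that the dimension of the covariate changes the exponent of the alphabet size. For two alphabets of size $\ell$, fixed $\varepsilon$ and a bounded covariate density, the exponent is $1$ for $d\le2$, $15/14$ for $d=3$ and $47/39$ for $d=4$. In higher dimensions it is $2-\Theta(1/d)$, so testing becomes almost as expensive as learning the joint table.

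## 1 Introduction

Consider an auditor who checks a recommender system for conditional statistical parity. Each record contains a user's group $X$, the recommended item $Y$, and a vector $Z$ of legitimate covariates. Parity means that $X\perp Y\mid Z$. With intersectional groups and a large catalogue, both variables take many values, say $\ell$. Without a covariate, about $\ell$ records suffice to test independence, although the joint table has $\ell^2$ entries. Does this saving survive conditioning on $Z$?

No two records share a value of $Z$, so the auditor must condition on a proxy, such as a small cell containing $Z$. Prost et al. (2021) studied proxy covariates for measuring a single fairness gap. They observed that the errors on the two sides of a comparison can cancel, and that what remains involves a product of proxy error and heterogeneity. We apply this idea to minimax testing. When two records in a cell of side $t$ are compared, the errors of order $t$ cancel and a product of order $t^2$ remains. Over a large alphabet this remainder can concentrate on few entries of the table, and there it can imitate or conceal real dependence.

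In Section 4 we treat a scalar covariate. The remainders are summable over the whole sample, and we obtain the sample complexity up to constants for all alphabet sizes.

In Section 5 we bound the effect of the remainders in any dimension. In Section 6 we construct laws in which they hide a dependence of constant size. In Section 7 we combine the two bounds and find that $\ell^{1+o(1)}$ samples suffice if and only if $d\le2$.

Sections 2 and 3 cover earlier work and notation, and Section 8 concludes.

**Note:** For $d\ge2$ our results concern equal alphabets and fixed separation, and the upper bounds assume a bounded covariate density. For $d\ge5$ our upper and lower exponents do not coincide.

## 2 Related Work

**Testing with a continuous covariate.** Shah and Peters (2020) show that testing is impossible without regularity. Neykov et al. (2021) introduce the model used here. For $d=1$ they prove that the critical radius is at least of order $(\ell_1\ell_2)^{1/5}n^{-2/5}\wedge1$, for three null classes. For growing alphabets they match this bound for the $\chi^2$-Lipschitz null, provided $\ell_1^4/\ell_2\lesssim n^3$. Their multivariate upper bounds cover $d\le2$.

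Kim et al. (2022) analyze local permutation tests. They list general multivariate rates, and the calibration of optimal tests, as open. Products of two errors also control the bias in all three papers. We need, in addition, to control how that product is spread over the table.

**Testing over large alphabets.** Independence testing at fixed separation takes $\Theta(\sqrt{\ell_1\ell_2}+\ell_1^{2/3}\ell_2^{1/3})$ samples (Diakonikolas and Kane, 2016). Canonne et al. (2018) treat a discrete covariate, which needs no proxy. We borrow from these works the use of pilot samples to flatten a distribution.

Hiding a signal behind heavy symbols goes back to Batu et al. (2000) and Chan et al. (2014). We use Poisson moment matching as in Wu and Yang (2016) and in the work on tolerant testing by Canonne et al. (2022). Priors that randomize the covariate density together with the regression functions appear in Robins et al. (2009) and Aronow and Lopatto (2026).

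## 3 Notation and Preliminaries

Let $(X,Y,Z)\in[\ell_1]\times[\ell_2]\times[0,1]^d$, where $\ell_1\ge\ell_2\ge2$ and $Z$ has an unknown density. We use the sup norm on $[0,1]^d$. Write $p(z)$, $a(z)$ and $b(z)$ for the laws of $(X,Y)$, $X$ and $Y$ given $Z=z$, and set
$$c(z)=p(z)-a(z)\otimes b(z),\qquad \Delta=\mathbb E\|c(Z)\|_1 .$$
The quantity $\Delta$ lies between the $L_1$ distance to the conditionally independent laws and six times that distance.

**The testing problem.** Under the null, $c\equiv0$ and $a,b$ are $L$-Lipschitz in $\|\cdot\|_1$. Under the alternative, $\Delta\ge\varepsilon$ and $p$ is $L$-Lipschitz, so $c$ is $3L$-Lipschitz. The sample complexity $n^*$ is the least sample size at which the two worst-case error probabilities can sum to at most $1/3$.

Constants may depend on $d$ and $L$. Our tests use a bounded number of independent samples of Poisson size, which costs a constant factor.

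**The proxy error.** For a cell $C\subseteq[0,1]^d$, let $\pi_C=\Pr(Z\in C)$ and $\lambda_C=n\pi_C$. Let $p_C,a_C,b_C$ be the laws given $Z\in C$, and put $\Gamma_C=p_C-a_C\otimes b_C$. The *residual* of two independent records is
$$W=(e_X-e_{X'})\otimes(e_Y-e_{Y'}),$$
where $e_x$ is a unit vector.

**Lemma 3.1.** *(i) We have $\Gamma_C=\mathbb E[c(Z)\mid C]+E_C$. If $a,b$ are $L$-Lipschitz and $C$ has diameter at most $t$, then*
$$\|E_C\|_1\le L^2t^2,\qquad |E_C(x,y)|\le Lt\,a_C(x).$$
*(ii) Under conditional independence, given the covariates $z,z'$ of the two records,*
$$\mathrm{TV}(W,-W)\le\|a(z)-a(z')\|_1\,\|b(z)-b(z')\|_1 .$$

*Proof.* Part (i) follows from
$$E_C=\mathbb E[(a(Z)-a_C)\otimes(b(Z)-b_C)\mid C]=\mathbb E[a(Z)\otimes(b(Z)-b_C)\mid C].$$

For (ii), split the law of $(X,X')$ into symmetric and antisymmetric parts $A_++A_-$. Then $\|A_-\|_1\le\|a(z)-a(z')\|_1$. Split the law of $(Y,Y')$ as $B_++B_-$ in the same way. Exchanging the records leaves $W$ unchanged, so we may average over this exchange. The mixed terms cancel, leaving $A_+\otimes B_++A_-\otimes B_-$. Swapping only $Y$ and $Y'$ negates $W$ and changes the sign of the second term. ∎

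**The pair statistic.** Fix disjoint cells, grouped into bins $I$. Fix masks $\omega_C(x,y)\in\{0,1\}$, applied entrywise, and weights $w(I,x,y)\in(0,1]$.

In a sample of size $\mathrm{Poi}(n)$, form disjoint pairs within each cell in order of arrival. Let $W_i$ be the masked residual of pair $i$, placed in the coordinates of its bin. Put $V=\sum_iW_i$, and let $V'$ be an independent copy. Define
$$T_i=\sum wW_iV',\qquad T=\sum_iT_i,$$
where unindexed sums run over $(I,x,y)$.

The expected number of pairs in $C$ is $\phi_C\asymp\lambda_C^2/(1+\lambda_C)$, and $\phi_C\le\min(\lambda_C,\lambda_C^2)/2$. Set
$$\mu_I=\sum_{C\subseteq I}\phi_C\omega_C\Gamma_C,\qquad q_I=\sum_{C\subseteq I}\phi_C\omega_C\,a_C\otimes b_C,$$
$$\Phi=\sum w\mu^2,\qquad G^2=\sum w^2q^2 .$$

**Lemma 3.2.** *We have $\mathbb ET=4\Phi$ and $\Phi\ge\|\mu\|_1^2/\sum w^{-1}$. Moreover,*
$$\operatorname{Var}T+\mathbb E\sum_iT_i^2\lesssim G^2+\Phi+\Phi(G+\sqrt\Phi).$$

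*Proof.* A residual from $C$ has mean $2\Gamma_C$, which gives $\mathbb ET$. The bound on $\Phi$ is Cauchy–Schwarz.

A residual is a signed sum of four unit entries, two with law $p_C$ and two with law $a_C\otimes b_C$. Put $R=q+|\mu|$. For every fixed array $f$ we get $\mathbb E\sum_i\langle W_i,f\rangle^2\lesssim\sum Rf^2$. The cells are independent and the number of pairs in $C$ has variance $O(\phi_C)$, so also $\operatorname{Var}\langle V,f\rangle\lesssim\sum Rf^2$.

Conditioning on $V'$ now bounds both quantities by a constant times $\sum w^2R(R+\mu^2)$. Finally, $\sum w^2R^2\lesssim G^2+\Phi$ and $\max wR\le G+\sqrt\Phi$. ∎

## 4 The scalar case

Besides the Lipschitz null of Section 3, Neykov et al. consider two other null classes. One requires $\chi^2(a(z),a(z'))\le L|z-z'|$. The other requires
$$\|a(z)-a(z')\|_1^2\le L|z-z'|. \tag{1}$$
The same condition is imposed on $b$ in each case. Up to the value of $L$, class (1) contains the other two.

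**Theorem 4.1.** *Let $d=1$ and $\varepsilon\le\varepsilon_0(L)$, with no restriction on the density of $Z$. For each of the three null classes and all $\ell_1\ge\ell_2\ge2$,*
$$n^*\asymp\frac{\sqrt{\ell_1\ell_2}}{\varepsilon^{5/2}}+\frac{\ell_1^{2/3}\ell_2^{1/3}}{\varepsilon^{5/3}} .$$

Equivalently, the critical radius is of order $[\ell_1\ell_2n^{-2}(1+\ell_1/n)]^{1/5}$ whenever this is small. The earlier lower bound is therefore tight exactly when $\ell_1\lesssim n$. The proof is in the Appendix.

### 4.1 Key take-aways

On a line, the distances within our pairs have a small total. By Lemma 3.1(ii), the residuals are then nearly sign-symmetric under the null, whatever the alphabet sizes. The test can be calibrated by swapping outcomes within pairs. In higher dimensions the pairs are farther apart, and we must track where the proxy error lies in the table.

## 5 Upper bounds based on close pairs

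From here to Section 7, $\ell_1=\ell_2=\ell\to\infty$ and $N=\ell^2$. The density of $Z$ is at most a constant $B\ge2$. We fix $\varepsilon$, and constants may depend on $\varepsilon$ and $B$. Define
$$\beta(r)=r^2\min\Big\{r\ell,\ \frac{N}{n^2r^d}\Big\}.$$

**Theorem 5.1.** *There is $A=(\log\ell)^{O(1)}$ with the following property. Let $\ell\le n\le N$, let $t\in[1/\ell,n^{-1/d}]$ be a power of two, and put $m=n^2t^d$. If*
$$\beta(t)\le 1/A\qquad\text{and}\qquad m^2\ge AN\Big(1+\max_{t\le r\le1}\beta(r)\Big),$$
*then $n^*=O(n)$.*

The factor $r^2$ in $\beta(r)$ is the total proxy error at scale $r$. The minimum measures how far that error can concentrate without being noticed. The first condition controls the bias from scale $t$, and the second controls the variance from all larger scales.

*Proof.* Write $\preceq$ for inequality up to a fixed power of $\log\ell$. The events used below hold simultaneously with probability $1-o(1)$, by Chernoff, Markov and union bounds.

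*Step 1: Reductions.* Draw $\ell$ pilot records. Split each symbol into one more copy than its pilot count, and send later occurrences to a uniformly random copy. This preserves the hypotheses and at most doubles the alphabets. Afterwards every marginal probability of $X$ or $Y$ is $O(\log\ell/\ell)$.

Divide $[0,1]^d$ into dyadic cubes of constant side $h\le\varepsilon/(30L)$. We test each cube as a single bin and reject if any test rejects. Under the alternative, $\Pr(\|c(Z)\|_1\ge\varepsilon/2)\ge\varepsilon/4$. Hence some cube of constant mass has an array $c_0$ with $\|c_0\|_1\ge\varepsilon/2$ and $\|c(z)-c_0\|_1\le\varepsilon/10$ throughout the cube.

Fix a cube. The cells $F$ are its dyadic subcubes of side $t$, and $C$ ranges over its dyadic subcubes of side $r\in[t,h]$. Since $\lambda_F\le B$, we have $\phi_F\asymp\lambda_F^2\lesssim m\pi_F$. Write $\lambda_C(x)=\lambda_Ca_C(x)$ and $\lambda_C(y)=\lambda_Cb_C(y)$.

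*Step 2: Masks and weights.* Take three pilots of size $\mathrm{Poi}(n)$. Drop $(F,x)$ if some $C\supseteq F$ of side $r$ contains more than $(1+nr^d/\ell)\log^3\ell$ records with $X=x$ in the first pilot. Treat $(F,y)$ likewise. Set $\omega_F(x,y)=1$ if neither is dropped, and $0$ otherwise.

Each symbol occurs $O(n\log\ell/\ell)$ times in the pilot. The cells in which it is dropped therefore have total volume $O(1/\log\ell)$. If $\omega_F(x,y)=1$, then
$$\lambda_C(x),\ \lambda_C(y)\preceq1+nr^d/\ell\qquad\text{for all }C\supseteq F. \tag{2}$$

Let $H(x,y)$ be the count of $(x,y)$ in the second pilot. Let $H_r(x,y)$ count the cubes of side $r$ that contain $x$ in the second pilot and $y$ in the third. Define
$$w^{-1}=1+\frac{NH}{n}+\sum_r\frac{NH_r}{n^2r^d}.$$
Since $\mathbb E\sum_{x,y}H_r\le Bn^2r^d$, we have $\sum w^{-1}\preceq N$. Entrywise, $\mathbb EH\preceq1+H$ and $\mathbb EH_r\preceq1+H_r$. Hence
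$$w\,\mathbb EH\preceq1,\qquad w\,\mathbb EH_r\preceq1+n^2r^d/N. \tag{3}$$
Note also that $\mathbb EH_r\asymp\sum_C\min(\lambda_C(x),1)\min(\lambda_C(y),1)$, the sum being over cubes of side $r$.

*Step 3: Signal.* On the cube singled out in Step 1, $\sum_F\phi_F\gtrsim m$ by Cauchy–Schwarz. For each $(x,y)$ the mask removes only $o(m)$ of this sum. Also $\|\Gamma_F-c_0\|_1\le\varepsilon/5$ by Lemma 3.1. Thus $\|\mu\|_1\gtrsim m$, and $\Phi\succeq m^2/N$.

*Step 4: Bias.* Under the null, Lemma 3.1 gives $\|\mu\|_1\lesssim mt^2$ and $|\mu|\preceq mt/\ell$. We also have
$$|\mu|\le\sum_F\phi_F(p_F+a_F\otimes b_F)\lesssim\mathbb EH+\mathbb EH_t ,$$
so $w|\mu|\preceq1$ by (3). Therefore
$$\Phi\preceq mt^2\min(mt/\ell,1)=\beta(t)\,m^2/N .$$

*Step 5: Variance.* We have $q\lesssim m\tilde q$, where $\tilde q=\sum_F\pi_F\omega_F\,a_F\otimes b_F$. Let $r(F,x)$ be the largest side of a cube $C\supseteq F$ with $a_C(x)\ge a_F(x)/2$, and define $r(F,y)$ likewise. Comparing $F$ with its ancestor of side $2r$ gives
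$$\sum_{x:\,r(F,x)\le r}a_F(x)\lesssim r. \tag{4}$$
For $r=h$ this bound is trivial. The same bound holds for $b_F$.

Split $\tilde q$ into pieces $g=g_{r,f}$, indexed by dyadic $r$ and dyadic $f\le1$. A term $(F,x,y)$ belongs to $g_{r,f}$ if $\max\{r(F,x),r(F,y)\}=r$ and the ancestor $C$ of side $r$ has $\pi_C/(Br^d)\in(f/2,f]$. By (4) and the bound on the marginals,
$$\|g\|_1\lesssim fr^2,\qquad g\preceq r/\ell .$$

Each term has $a_F(x)\le2a_C(x)$ or $b_F(y)\le2b_C(y)$. The terms inside $C$ therefore sum to at most $4\pi_Ca_C(x)b_C(y)$, and
$$g(x,y)\lesssim\frac1{fn^2r^d}\sum_C\lambda_C(x)\lambda_C(y),$$
where only cubes satisfying (2) are included. If $nr^d\ge\ell$, this sum is $\preceq(nr^d/\ell)(n/\ell)$. Otherwise it is $\preceq\mathbb EH_r$. In both cases, using (3) in the second,
$$wg\preceq f^{-1}\big((n^2r^d)^{-1}+N^{-1}\big).$$
It follows that
$$\sum w^2g^2\le\|g\|_1\max(wg)\preceq(1+\beta(r))/N .$$

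The pieces with $f<1/N$ have total mass $O(1/N)$, and there are $O(\log^2\ell)$ others. By the triangle inequality, $G^2\preceq m^2(1+\max_r\beta(r))/N$.

*Step 6: The test.* Let $\theta=m^2/(N\log^{O(1)}\ell)$ be the lower bound on $\Phi$ from Step 3. Reject when $T>\theta$. For a sufficiently large power $A$, we have $G+1=o(\theta)$, and $\Phi=o(\theta)$ under the null. Lemma 3.2 and Chebyshev's inequality give errors $o(1)$. ∎

## 6 Lower bounds based on errors that cancel

In this section $n,r,t,\bar U$ are fixed powers of $\ell$, with $n$ rounded to an integer. We write $x\ll y$ if $x/y\le\ell^{-\eta}$ for some constant $\eta>0$ and all large $\ell$.

**Theorem 6.1.** *Let $\varepsilon\le1/5$, and suppose*
$$nr^{d+1}\ll1\ll nr^d,\qquad 1\ll\bar U\ll\min\{r\ell,\ N/(n^2r^d)\}. \tag{5}$$
*Then $n^*>n$ for large $\ell$ in either of the following cases.*

- *Case A: $n^2/N\ll r^2\bar U$.*
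- *Case B: for some $t\ll r$,*
$$t^{-2}\ll\min\{t\ell,\bar U\},\qquad n^3t^{2d+3}\ll1,\qquad (n^2t^d)^2/N\ll r^2\bar U .$$

### 6.1 Intuition for the cases

The alternative perturbs almost every entry of a uniform table. This shows up as extra repetitions of entries in the sample.

In Case A, selected symbols $x$ and $y$ both gain mass $r$ in some cubes of side about $r$. This preserves conditional independence but also creates repetitions, whose fluctuations conceal the signal.

In Case B, similar bumps at the smaller scale $t$ cancel the signal in the moments of the counts. Only entries seen in two close pairs remain informative, and the bumps of Case A conceal those.

### 6.2 Reduction to independent counts

Let $\Lambda=\log^2\ell$. Divide $[0,1]^d$ into $K=\lceil1/(r\Lambda^3)\rceil^d$ cubes and shrink each about its center by the factor $1-1/\Lambda$. These are the *coarse* cubes.

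In Case B, divide each coarse cube into $\lceil r/t\rceil^d$ cubes and shrink again, obtaining $K'$ *fine* cubes in total. In Case A, each coarse cube is its own fine cube and $t=r$. Coarse cubes are $\gtrsim r\Lambda^2$ apart, and fine cubes are $\gtrsim t\Lambda^2$ apart.

**Definition 6.2.** Fix $\tau=O(t^2)$. Arrays $D,U,u,v$, indexed by entries $e=(x,y)$, are *admissible* if:

1. $-1/4\le D\le1$, $U\ge0$, $v\ge0$, and $u_e=\kappa_ev_e$ with $\kappa_e\in[1/3,3]$;
2. their averages are $0,r^2,\tau,\tau$, respectively;
3. all row and column sums are at most $r\ell/4$ for $U$ and at most $t\ell/4$ for $v$.

Put $P=1+D+U+v$ and $Q=U+u$. The *counts* are independent Poisson variables with means $\alpha_PP_e$, $\alpha_UU_e$ and $\alpha_QQ_e$, where
$$\alpha_P=\frac{\Lambda n}{N},\qquad\alpha_U=\frac{\Lambda n^2}{KN},\qquad\alpha_Q=\frac{\Lambda n^2}{K'N}.$$
In Case A we take $u=v=0$, $\tau=0$ and $\alpha_Q=0$. By (5), $\alpha_P,\alpha_Q\le\alpha_U\ll1/\bar U$.

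**Lemma 6.3.** *Admissible arrays determine a prior on laws of $(X,Y,Z)$, with Lipschitz constant $o(1)$ and covariate density at most $1+o(1)$, such that:*

1. *$\|p(z)-(1+D)/N\|_1=o(1)$ on the support of $Z$;*
2. *the laws are conditionally independent if $D=0$ and $\kappa\equiv1$;*
3. *$n$ samples from a law drawn from this prior can be generated from the counts, within total variation $o(1)$, by a procedure that does not depend on the arrays.*

The lemma replaces a sample with many local dependencies by three independent counts per entry.

*Proof. Step 1: Construction.* Place tokens independently, as follows.

- Each coarse cube receives $\mathrm{Poi}(U_e/(Nr^2))$ tokens of type $e$, each of height $r$.
- Each fine cube receives $\mathrm{Poi}(v_e/(\kappa_eNt^2))$ tokens of type $e$, each of height $\kappa_et$.

Each cube receives $O(1)$ tokens in expectation. For a fine cube $F$, let $h_F(x)$ be the total height of the tokens in row $x$ that belong to $F$ or to its coarse cube. Set
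$$\tilde a_F(x)=1/\ell+h_F(x)-\mathbb Eh_F(x),$$
and define $\tilde b_F$ in the same way using columns. Let
$$\tilde p_F=\tilde a_F\otimes\tilde b_F+\sum_{\text{fine tokens }e\text{ of }F}(\kappa_e-\kappa_e^2)t^2\,\mathbf 1_e+D/N .$$
Admissibility gives $\tilde a_F\ge1/(2\ell)+h_F$, and likewise for $\tilde b_F$. Hence $\tilde p_F\ge0$, and adding a token increases $\tilde p_F$.

Consider the intensity equal to $(2n/K')\,\tilde p_F\otimes\mathrm{Unif}(F)$ on each $F$. Let $\xi$ be its restriction to one coarse cube, and let $S$ be the total mass of $\xi$. Let $\mathcal G$ be the event that this cube and each of its fine cubes has at most $\Lambda$ tokens.

Independently in each coarse cube, reweight the token law by a factor proportional to $e^S\mathbf 1_{\mathcal G}$. Normalizing the full intensity then gives a random law of $(X,Y,Z)$. This is the prior. Expectations over tokens, including $\mathbb Eh_F$, always refer to the original Poisson law.

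On $\mathcal G$, $\|\tilde p_F-(1+D)/N\|_1=O(r\Lambda)$. Two fine cubes in one coarse cube differ by $O(t\Lambda)$. This gives claims 1 and 2, the density bound, and Lipschitz constant $O(1/\Lambda)$ on the support. Whitney's construction extends a Lipschitz map from a closed subset of $\mathbb R^d$ into a normed space, by convex combinations and at a cost depending only on $d$ (see Johnson et al., 1986). We apply it to $p$, or under the null to $a$ and $b$ separately.

A Poisson process with this intensity has at least $n$ points with probability $1-o(1)$. It therefore suffices to simulate the process.

*Step 2: From probabilities to moments.* The factor $e^S$ cancels the Poisson factor $e^{-S}$. Thus the randomly ordered points of a coarse cube have law proportional to
$$\sum_{j\ge0}\mathbb E[\mathbf 1_{\mathcal G}\,\xi^{\otimes j}]/j!\,.$$
We claim that, up to superpolynomially small total variation, this can be replaced by the law proportional to
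$$\sum_{j\le J}\mathbb E[\xi^{\otimes j}]/j!\,,\qquad J=\lceil10n/K\rceil. \tag{6}$$

On $\mathcal G$ we have $S\le3n/K$, and $n/K\gg1$. So the terms with $j>J$ are negligible.

Let $S_0$ be the value of $S$ without tokens. Let $M_F$ count the tokens of $F$ and of its coarse cube. Then
$$S_0\le S\le S_0\operatorname{avg}_F(1+O(r)M_F)^2 .$$
Since $Jr\ll1$, Jensen's inequality and the Poisson moment generating function give $\mathbb ES^{2j}\lesssim S_0^{2j}$ for $j\le J$. Hence
$$\mathbb E[\mathbf 1_{\mathcal G^c}S^j]\lesssim S_0^j\sqrt{\Pr(\mathcal G^c)},\qquad \mathbb E[\mathbf 1_{\mathcal G}S^j]\ge S_0^j/2 .$$
As $\Pr(\mathcal G^c)$ is superpolynomially small, the claim follows.

*Step 3: Expansion.* Fix the fine cubes $F_1,\dots,F_j$ of the points. Expand $\mathbb E\prod_i\tilde p_{F_i}(x_i,y_i)$ by the moment–cumulant formula. A joint cumulant of Poisson sums is the sum, over token types, of the rate times the product of the increments.

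Give each point an $X$-slot and a $Y$-slot. Apart from points that take the term $D/N$, the expansion runs over partitions of the slots. We regard the correction term in $\tilde p_F$ as placing both slots of a point in the same part. A fine token then contributes $\kappa_et$ for a point with one slot in the part. For a point with both slots in the part it contributes
$$\kappa_e^2t^2+(\kappa_e-\kappa_e^2)t^2=\kappa_et^2 .$$

A singleton slot has weight $1/\ell$ for each symbol. A part with $\sigma\ge2$ slots on $i$ points fills all its slots from one entry $e$, with weight
$$\frac1N\Big(r^{\sigma-2}U_e+\mathbf 1\{\text{its points share a fine cube}\}\,t^{\sigma-2}\kappa_e^{\,i-1}v_e\Big). \tag{7}$$

Call a point *free* if it shares no part with another point. Summing its possible terms gives the weight $P_e/N$. This is nonnegative and has total $1+r^2+\tau\ge1$.

We split the weight of each part on two or more points into colors.

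- In Case B, a part on two points of one fine cube has weight $\big((r^{\sigma-2}-t^{\sigma-2})U_e+t^{\sigma-2}Q_e\big)/N$. Color these terms $U$ and $Q$.
- For a part on three or more points of one fine cube, color the second term of (7) *bad*.
- Color every other term $U$.

A *pattern* records $j$, the fine cubes, the free points, the partition and the colors. All pattern weights are nonnegative.

Conditionally on having no bad part, the law of the pattern depends only on the fixed averages $r^2$ and $\tau$. Given such a pattern, the data are filled in by independent draws. Free points use normalized $P$, colored parts use normalized $U$ or $Q$, and singleton slots are uniform. Locations are uniform in their fine cubes.

*Step 4: The number of draws.* Given $j$ and the fine cubes, the probability that specified slots form a part of a specified color is at most the total weight of that part. To see this, dissolve the part into singletons and declare the newly unlinked points free. This map on patterns is injective, and the new factors have total weight at least one.

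Now sum over sets of slots, using $Jr\ll1$. The conditional expected numbers of parts are:

- $O(J^2r^2)$ of color $U$ per coarse cube;
- $O(r^2)$ of color $Q$ per pair of points sharing a fine cube;
- $O(t^3)$ bad parts per triple of points sharing a fine cube.

In the actual process, and hence under (6), the numbers of such pairs and triples are $O(n^2/K')$ and $O(n^3/K'^2)$ in probability. Since $n^3t^{2d+3}\ll1$ in Case B, there is no bad part with probability $1-o(1)$.

The counts supply Poisson numbers of independent draws from normalized $P$ and $U$, with means at least $\Lambda n$ and $\Lambda n^2r^2/K$. In Case B they also supply draws from $Q$, with mean at least $\Lambda n^2r^2/K'$. Each mean exceeds the order of the demand by the factor $\Lambda$. If a mean is below $\sqrt\Lambda$, the demand is zero with probability $1-o(1)$. Otherwise the supply concentrates and covers the demand. This proves claim 3. ∎

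### 6.3 The two priors

*Proof of Theorem 6.1.* Draw the entries independently from the following three types. Unspecified values are zero.

- *Heavy*, with probability $\rho_1=r^2/\bar U$. Set $U=\bar U$.
- *Canceling*, with probability $\rho_2$. Set $v=t^{-2}s$ with $s\in[1,2]$, and $u=\kappa v$. Under the null, $s$ has density $1+g$ and $\kappa=1$. Under the alternative, $s$ is uniform and $\kappa=1+g(s)$.
- *Plain*, otherwise. Under the null $D=0$. Under the alternative $D=\zeta$, which is uniform on $\{\pm1/4\}$.

Set $\kappa=1$ on entries that are not canceling. In Case A, $\rho_2=0$.

In Case B, fix a constant $k$ with $N(\alpha_Pt^{-2})^{k+1}\to0$, and let $\rho_2=C_kt^4$. Let $g$ be the polynomial of degree at most $k+1$ satisfying
$$\int_1^2g=0,\qquad \rho_2t^{-2i}\int_1^2g(s)s^i\,ds=(1-\rho_1-\rho_2)\,\mathbb E\zeta^i\quad(1\le i\le k+1).$$
Since $\mathbb E\zeta=0$, all the prescribed integrals are at most $1/C_k$ in absolute value. Hence $|g|\le1/2$ for a large constant $C_k$.

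Under both priors, $\mathbb Eu=\mathbb Ev=\frac32C_kt^2=:\tau$. By construction, on entries that are not heavy,
$$\mathbb E P^i\ \text{ and }\ \mathbb E[uP^i]\ \text{ agree under the two priors for }0\le i\le k. \tag{8}$$

*Admissibility.* Rescale each of $D+1/4$, $U$, $u$ and $v$ so that its average equals its expectation. The scaling factors tend to one in probability. Under the null, rescaling preserves $D=0$ and $u=v$.

With probability $1-o(1)$, the row and column sums are $O(\ell r^2+\Lambda\bar U)=o(r\ell)$ for $U$. In Case B they are $O(\ell t^2+\Lambda t^{-2})=o(t\ell)$ for $v$. So the rescaled arrays are admissible.

Under the alternative, $\|D/N\|_1\to1/4$, while both marginals of $D/N$ tend to zero in $\|\cdot\|_1$. Thus $\Delta\to1/4$ in probability.

Rescaling has a negligible effect on the counts. For a nonzero array $f\ge0$ with i.i.d. entries and its rescaling $f'$,
$$\mathbb E\sum_e\big(\sqrt{f_e}-\sqrt{f'_e}\big)^2\le\frac{\operatorname{Var}\sum_ef_e}{N\,\mathbb Ef_e}\le\operatorname{ess\,sup}f_e .$$
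The function $(\sqrt x-\sqrt y)^2$ is subadditive in $(x,y)$. So the expected squared Hellinger distance between the counts before and after rescaling is $O(\alpha_U\bar U)=o(1)$.

By Lemma 6.3, it remains to show that the unscaled counts of one entry have squared Hellinger distance $o(1/N)$ between the two priors.

The two laws differ only where the $U$-count is zero. Let $p_0(i,j)$ and $p_1(i,j)$ be the probabilities of this event together with $P$-count $i$ and $Q$-count $j$. Heavy entries alone give
$$p_0(i,j)\gtrsim\rho_1\frac{(\alpha_P\bar U)^i(\alpha_Q\bar U)^j}{i!\,j!}. \tag{9}$$

*Case A.* Here $j=0$. Because $\mathbb E\zeta=0$,
$$|p_1(i,0)-p_0(i,0)|\lesssim(2\alpha_P)^{\max(i,2)}/i!\,.$$
With (9), this gives
$$\sum\frac{(p_1-p_0)^2}{p_0}\lesssim\frac{\alpha_P^4}{\rho_1(\alpha_P\bar U)^2}=\frac{\alpha_P^2}{r^2\bar U}=o(1/N).$$

*Case B.* Expand the Poisson probabilities in powers of $u$. Write $p_1-p_0=R_1+R_2$, where $R_1$ contains the terms of degree at most one in $u$.

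On entries that are not heavy, $P$ and $u$ are at most $3t^{-2}$. Expanding $R_1$ in powers of $P$ and using (8) gives
$$\|R_1\|_1\lesssim(\alpha_Pt^{-2})^{k+1}=o(1/N).$$
Only canceling entries contribute to $R_2$, so
$$|R_2(i,j)|\lesssim\rho_2\frac{(3\alpha_Pt^{-2})^i(3\alpha_Qt^{-2})^{\max(j,2)}}{i!\,j!}.$$
By (9) and $t^{-2}\le\bar U$,
$$\sum\frac{R_2^2}{p_0}\lesssim\frac{\rho_2^2(\alpha_Qt^{-2})^4}{\rho_1(\alpha_Q\bar U)^2}\lesssim\frac{\alpha_Q^2}{r^2\bar U}=o(1/N).$$
Finally, $(\sqrt{p_1}-\sqrt{p_0})^2\le2|R_1|+4R_2^2/p_0$. ∎

## 7 Synthesis: The exponent of the alphabet size

**Theorem 7.1.** *Fix $d$, $L$, $B\ge2$ and a sufficiently small $\varepsilon>0$. For two alphabets of size $\ell$ and covariate density at most $B$,*
$$n^*=\begin{cases}\ell^{1+o(1)},&d\le2,\\ \ell^{15/14+o(1)},&d=3,\\ \ell^{47/39+o(1)},&d=4.\end{cases}$$
*For $d\ge5$,*
$$\ell^{\frac{2d(d+2)}{d^2+5d+2}-o(1)}\ \le\ n^*\ \le\ \ell^{\frac{2d}{d+2}+o(1)} .$$

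The lower bounds apply as well when the density is unrestricted. In particular, for every $d\ge3$, no bound of the form $C(\varepsilon,d,L)\sqrt{\ell_1\ell_2}$ holds, even for equal alphabets.

*Proof. Upper bounds.* Theorem 4.1 covers $d=1$. For $d\ge2$, balancing the two terms in $\beta$ gives
$$\max_r\beta(r)\le\ell(\ell/n^2)^{3/(d+1)} .$$
We apply Theorem 5.1, with $n$ exceeding the stated power of $\ell$ by a sufficiently large power of $\log\ell$.

- For $d=2,3$, take $t\asymp n^{-1/d}$, so that $m\asymp n$ and $\beta(t)\lesssim\ell/n$. Up to logarithms the second condition asks for $n\ge\ell$ and $n^{2(d+4)}\ge\ell^{3(d+2)}$. This gives the exponents $1$ and $15/14$.
- For $d=4$, take $t$ just below $(A\ell)^{-1/3}$. The second condition becomes $n^4\ell^{-8/3}\ge\ell^{18/5}n^{-6/5}$, which gives $47/39$. This is below $4/3$, so $t\le n^{-1/4}$.
- For $d\ge5$, take $t\asymp n^{-1/d}$. Then $\beta(r)\lesssim Nn^{-1-2/d}$ for all $r\ge t$, which gives $2d/(d+2)$.

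*Lower bounds.* For $d\le2$, take $Z$ uniform and independent of $(X,Y)$. The $\Omega(\ell)$ bound for ordinary independence testing applies (Diakonikolas and Kane, 2016).

For $d\ge3$, put
$$n=\ell^{\nu-\eta},\qquad r=\ell^{-\gamma_r},\qquad t=\ell^{-\gamma_t},\qquad\bar U=\ell^{\gamma_U},$$
with $\eta>0$ arbitrarily small and the following values.

| $d$ | Case | $\nu$ | $\gamma_r$ | $\gamma_t$ | $\gamma_U$ |
|---|---|---|---|---|---|
| $3$ | A | $\frac{15}{14}$ | $\frac27$ | not used | $\frac57-\eta$ |
| $4$ | B | $\frac{47}{39}$ | $\frac{11}{39}$ | $\frac13-\frac\eta{10}$ | $\frac{28}{39}-\eta$ |
| $\ge5$ | B | $\frac{2d(d+2)}{d^2+5d+2}$ | $\frac{\nu-2\eta}{d}$ | $1-\frac\nu2-\frac\eta d$ | $2-\nu-\frac\eta d$ |

The conditions of Theorem 6.1 are strict linear inequalities in these exponents, and they hold by substitution. In each row, the last condition of the relevant case is an equality at $\eta=0$ and becomes strict for $\eta>0$. For the third row, the remaining conditions use
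$$\frac43<\nu<\min\Big\{\frac{2d}{d+2},\ \frac{4d+6}{2d+9}\Big\}.$$
The last of these follows from $(4d+6)(d^2+5d+2)-2d(d+2)(2d+9)=2d+12$. ∎

## 8 Conclusion

Conditioning on a proxy leaves an error that is a product of two small terms. For a scalar covariate these errors are summable, and we obtained the sample complexity for all alphabet sizes. From dimension three onward, they can concentrate on few entries and raise the sample complexity by a power of the alphabet size. We determined that power in dimensions three and four, and showed that the exponent tends to two as the dimension grows. The exact exponent for $d\ge5$, and the joint dependence on $\varepsilon$, $\ell_1$ and $\ell_2$ for $d\ge2$, are not resolved here.

## Appendix: Proofs from Section 4

*Proof of Theorem 4.1, upper bound.* Let $n$ be a sufficiently large multiple of the claimed bound, and choose $\eta\le1$ with $3L\eta^2\le0.05$.

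Use $k=\lceil20(L+1)/\varepsilon\rceil$ equal bins. Cut them into cells at the covariates of a pilot of size $\mathrm{Poi}(n/\eta)$, and set $\omega\equiv1$.

Put $s=\min(n,\ell_1)$. Let $N_x$ count $x$ in a pilot of size $\mathrm{Poi}(s)$. Let $N_{I,y}$ count $(I,y)$ in another pilot, of size $\mathrm{Poi}(k\ell_2)$. Set
$$w^{-1}=(1+N_x)(1+N_{I,y}).$$
Reject when
$$T>\Big(2\ln(20)\sum_iT_i^2\Big)^{1/2}.$$
The expected total sample size is $O(n)$.

*Level.* Assume (1). Condition on the pilots, on $V'$, and on the covariates used in $V$. By Lemma 3.1(ii), multiplying the $W_i$ by independent random signs changes their joint law by at most $L\sum_i|Z_i-Z_i'|$ in total variation. With random signs, Hoeffding's inequality bounds the rejection probability by $0.05$.

Let $C(z)$ be the cell containing $z$. Then $\lambda_{C(z)}/\eta$ is dominated by a sum of two independent unit exponentials. Hence
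$$\mathbb E\sum_i|Z_i-Z_i'|\le\int_0^1\tfrac12\,\mathbb E\lambda_{C(z)}^2\,dz\le3\eta^2 .$$
The level is at most $0.1$.

*Power.* Call a bin large if $\pi_I\ge\varepsilon/(8k)$. The other bins contribute at most $\varepsilon/4$ to $\Delta$.

A large bin has $\lambda_I$ at least a large multiple of $\varepsilon^{-1/2}$. So with probability $0.99$, every large bin has at most $3\lambda_I/\eta$ cells. Cauchy–Schwarz then gives $\sum_{C\subseteq I}\phi_C\gtrsim\lambda_I$. By Lemma 3.1, $\|\Gamma_C-c(z)\|_1\le\varepsilon/4$ whenever $C\subseteq I$ and $z\in I$. Therefore $\|\mu\|_1\gtrsim n\varepsilon$. Since $\mathbb E\sum w^{-1}\le4k\ell_1\ell_2$, with probability $0.98$,
$$\Phi\gtrsim\frac{n^2\varepsilon^2}{k\ell_1\ell_2}.$$

Let $a^*_x=\sup_za_x(z)$ and $b^*_y=\sup_zb_y(z)$. The total variations of the functions $a_x$ sum to at most $L$. Hence $\sum_xa^*_x\le1+L$, and likewise for $b^*$.

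Bounding one factor of $a_C\otimes b_C$ at a time by its supremum, and multiplying the two bounds, gives
$$q_I(x,y)^2\le n^2\Pr(I,x)\Pr(I,y)\,a^*_xb^*_y .$$
Also $\mathbb E[1/(1+\mathrm{Poi}(\lambda))]\le1/\lambda$, so
$$\mathbb Ew\le\frac1{s\Pr(x)\cdot k\ell_2\Pr(I,y)}.$$
Summing over $(I,x,y)$ yields $\mathbb EG^2\le(1+L)^2n^2/(sk\ell_2)$.

Our choice of $n$ makes $n\sqrt s$ a large multiple of $\ell_1\sqrt{\ell_2}\,\varepsilon^{-5/2}$. Thus $\Phi$ is a large multiple of $G+1$ with probability $0.97$. Lemma 3.2, with Chebyshev's and Markov's inequalities, gives power at least $0.9$. ∎

*Proof of Theorem 4.1, lower bound.* The first term is Theorem 4.1 of Neykov et al. (2021): for each of the three null classes, the critical radius is at least a constant times $(\ell_1\ell_2)^{1/5}n^{-2/5}\wedge1$.

Suppose the second term is the larger one. This means $\ell_1>\ell_2\varepsilon^{-5}$, and the second term is then below $\ell_1$. Let $n$ be a small multiple of it, so that $\rho=n/\ell_1\le1/2$. For small $\varepsilon_0$, $n$ is large. We may assume that $\ell_2$ is even.

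We use a Poisson sample. Independently, each symbol $x$ is heavy with probability $\rho$, and then has intensity $1$. Otherwise it is light and has intensity $\rho$. With probability close to one, the sample has at least $n$ points and the light symbols carry at least $0.3$ of the total intensity.

Under the null, $Y$ and $Z$ are uniform and the three variables are independent. This law belongs to all three null classes.

For the alternative, put $\theta=8\varepsilon$ and $k=\lfloor L/(2\theta)\rfloor$. Let $\psi$ be a tent of height one on each of $k$ equal bins. For light $x$, let $Y$ have conditional probabilities $(1+\theta f_x(y,z))/\ell_2$, where
$$f_x(y,z)=\sigma_{x,\lceil y/2\rceil,I(z)}\,(-1)^y\,\psi(z)$$
and the $\sigma$'s are independent random signs. For heavy $x$, let $f_x=0$. The conditional law is $L$-Lipschitz.

The average of $f_x$ over the law of $X$ has mean square $O(1/n)$. Since $\psi$ has mean $1/2$, we get $\Delta\ge\theta/8=\varepsilon$ with probability close to one.

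The data for different $x$ are independent. Let $R$ be the mean of $f_xf'_x$ under uniform $(Y,Z)$, for two independent choices of signs. Then $R$ is symmetric, $|R|\le1$, and $\mathbb ER^2\le2/(k\ell_2)$. A symbol is heavy and occurs $j$ times with probability $\rho e^{-1}/j!$. So the $\chi^2$ divergence for one symbol is at most
$$\sum_{j\ge2}\frac{(\rho^j/j!)^2}{\rho e^{-1}/j!}\Big(\mathbb E(1+\theta^2R)^j-1\Big)\lesssim\frac{\rho^3\theta^4}{k\ell_2}.$$
The sum over all symbols is $O(n^3\varepsilon^5/(\ell_1^2\ell_2))$, which is small by the choice of $n$. The two mixtures are therefore close in total variation, and no test succeeds with $n$ samples. ∎
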